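# A Direct Stability Proof for Interval Observer-Based Control of Bounded Jacobian Discrete-Time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Khajenejad's semidefinite programming criterion for stabilizing bounded Jacobian discrete-time (DT) systems through interval observers. We make explicit the conventions on which the original proof relies: the comparison system is a difference equation, its nonlinearity vanishes at the origin, the Lipschitz constant is Euclidean, and attenuation is measured in $\ell_2$. Under these conventions, every feasible point of the program certifies exponential input-to-state stability of the comparison system, with the stated attenuation level. The proof evaluates the constraints at explicit vectors and adds the results. If the observer is an interval observer and the gains have the prescribed block form, the actual closed loop is also input-to-state stable. An example shows that a Lipschitz constant in the maximum norm does not suffice.

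## I. Introduction

When only bounds on the noise are known, an interval observer can enclose the state of a plant between two computed trajectories, which can then be used for feedback. The work in [1] developed this idea in continuous time. Building on the observers of [2], the work in [3] treated nonlinear DT plants with nonlinear, noisy observations. Its main result, [3, Theorem 1], asserts that a semidefinite program (SDP) yields gains for which an augmented comparison system is input-to-state stable (ISS), with a guaranteed noise attenuation level. The research in [4] carried the same program and argument over to dynamic controllers. We know of no other proof.

The argument in [3] delegates the stability analysis to a lemma of Abbaszadeh and Marquez [5, Lemma 3]. The proof of that lemma, as given in [6, Lemma 3], uses several completions of squares, a chain of identities for matrix inverses, and Schur complements. The work in [3] then applies two congruences to the lemma's linear matrix inequalities (LMIs), and replaces a matrix $Q^2$ by a variable $\Gamma\succeq Q^2$. However, this replacement weakens two diagonal blocks, and the SDP contains an identity block that the congruences do not produce. Hence those steps do not show that the SDP implies the hypotheses of the lemma.

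*Contributions.* We derive the theorem directly from the constraints of the SDP. After one scalar estimate, three inequalities add up to a dissipation inequality, which gives both conclusions. Neither the lemma of [5] nor the separation principle of [3] is used.

The printed theorem is false if read literally. We prove it in the setting of the lemma it invokes: a difference equation, a nonlinearity vanishing at zero, a Euclidean Lipschitz constant, and an $\ell_2$ gain. Section IV-C explains each point. We also deduce ISS of the actual closed loop, given an interval observer and gains of the prescribed block form.

The general tools are classical: storage functions [7], ISS Lyapunov and cascade arguments [8], and the treatment of the next state as a free variable in a quadratic form [9]. Our contribution is the choice of test vectors and of the storage function.

## II. Preliminaries

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm or the matrix norm it induces, and $\|M\|_\infty$ is the largest absolute row sum of $M$. We write $M^\oplus=\max(M,0)$ entrywise, $M^\ominus=M^\oplus-M$ and $|M|=M^\oplus+M^\ominus$. The order $\le$ is entrywise, while $\prec$ and $\preceq$ compare quadratic forms. A tuple $(a,b,\dots)$ is a stacked column, and $\operatorname{diag}_4(M)$ is block diagonal with four copies of $M$. To *evaluate* an LMI at a vector $a$ is to multiply it by $a^\top$ on the left and by $a$ on the right.

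**Definition 1** (ISS). A system with state $z_k$ and input $\eta_k$ is ISS if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K_\infty$ such that all its trajectories satisfy
$$\|z_k\|\le\beta(\|z_0\|,k)+\sigma\big(\sup\nolimits_j\|\eta_j\|\big),\qquad k\ge0.$$

**Definition 2** (Decomposition Function [3]). Let $\phi$ be differentiable on $\mathbb R^n$, with Jacobian in $[\underline J,\overline J]$, and suppose that no entry of the Jacobian changes sign. Its decomposition function is given by
$$\phi_{d,i}(a,b)=\phi_i\big(D^ia+(I-D^i)b\big),$$
where the binary diagonal matrix $D^i$ selects the variables in which $\phi_i$ is nondecreasing. We set $F_\phi=\overline J^\oplus+\underline J^\ominus$, allowing its diagonal to be enlarged to make it invertible.

In particular, $\phi_d$ is Lipschitz and $\phi_d(x,x)=\phi(x)$.

## III. Problem Formulation

***System Assumptions.*** The plant is
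$$\begin{aligned}x_{k+1}&=Ax_k+\phi(x_k)+Bu_k+Ww_k,\\ y_k&=Cx_k+\psi(x_k)+Du_k+Vv_k,\end{aligned}\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in[\underline w,\overline w]$, $v_k\in[\underline v,\overline v]$ and $x_0\in[\underline x_0,\overline x_0]$. The mappings $\phi$ and $\psi$ are as in Definition 2.

**Assumption 1.** The constant $\gamma>0$ satisfies, for all $a,b\in\mathbb R^n$,
$$\|\phi_d(a,b)\|^2+\|\phi_d(b,a)\|^2\le2\gamma^2\big(\|a\|^2+\|b\|^2\big).$$

This holds whenever $\phi(0)=0$ and $\gamma$ is a Euclidean Lipschitz constant of $\phi_d$. The work in [3] takes $\gamma=\|F_\phi\|_\infty$ as the Lipschitz constant of $\phi_d$. We allow this or any other value that satisfies Assumption 1.

**Problem 1.** Under Assumption 1, show that the SDP of [3] certifies ISS and $\ell_2$ noise attenuation for the closed-loop comparison system.

## IV. Analysis of the Control Design

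We first recall the observer and the comparison system of [3]. Their entries play no role in the proof of Theorem 1.

### A. Interval Framers

Given a gain $L$, put $M=A-LC$. The upper framer obeys
$$\begin{aligned}\overline x_{k+1}={}&M^\oplus\overline x_k-M^\ominus\underline x_k+\phi_d(\overline x_k,\underline x_k)+Ly_k+(B-LD)u_k\\&+L^\ominus\psi_d(\overline x_k,\underline x_k)-L^\oplus\psi_d(\underline x_k,\overline x_k)\\&+W^\oplus\overline w-W^\ominus\underline w+(LV)^\ominus\overline v-(LV)^\oplus\underline v.\end{aligned}\tag{2}$$
The lower framer obeys the same equation with overlines and underlines exchanged.

This pair is an *interval observer* if $\underline x_k\le x_k\le\overline x_k$ for all $k$, and the width $\varepsilon_k=\overline x_k-\underline x_k$ is ISS with input $\delta=(\overline w-\underline w,\overline v-\underline v)$. In [3], $L$ is chosen by the method of [2] to obtain this property.

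### B. Closed-Loop System

The control law is
$$u_k=\overline K\overline x_k-\underline K\,\underline x_k+K_\nu\big(\phi_d(\overline x_k,\underline x_k)-\phi_d(\underline x_k,\overline x_k)\big).\tag{3}$$
With the errors $\overline e=\overline x-x$ and $\underline e=x-\underline x$, define
$$z=(\overline e,\underline e,\overline x,\underline x),\qquad\eta_k=(\overline w,\underline w,w_k,\overline v,\underline v,v_k),$$
$$\lambda(z)=\big(0,0,\phi_d(\overline x,\underline x),\phi_d(\underline x,\overline x)\big).$$
The comparison system is
$$z_{k+1}=\tilde Az_k+\lambda(z_k)+\Lambda\eta_k,\qquad\tilde A=\hat A+\hat B\tilde K,\tag{4}$$
where, with $N=|L|F_\psi$,
$$\hat A=\begin{bmatrix}M^\oplus+F_\phi+N&M^\ominus+F_\phi+N&0&0\\M^\ominus+F_\phi-N&M^\oplus+F_\phi-N&0&0\\N-LC&N&M^\oplus+LC&-M^\ominus\\-N&LC-N&-M^\ominus&M^\oplus+LC\end{bmatrix},$$
$$\Lambda=\begin{bmatrix}W^\oplus&-W^\ominus&-W&(LV)^\ominus&-(LV)^\oplus&LV\\-W^\ominus&W^\oplus&W&-(LV)^\oplus&(LV)^\ominus&LV\\W^\oplus&-W^\ominus&0&(LV)^\ominus&-(LV)^\oplus&LV\\-W^\ominus&W^\oplus&0&-(LV)^\oplus&(LV)^\ominus&LV\end{bmatrix}.$$
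The first two block rows of $\hat B$ vanish, and each of the last two equals
$$[\,0\ \ 0\ \ B\mid0\ \ 0\ \ B\mid B\ \ 0\ \ 0\mid0\ \ {-B}\ \ 0\,].$$
The gains in (3) enter through
$$\tilde K=\operatorname{diag}_4\left(\begin{bmatrix}\overline K\\\underline K\\K_\nu F_\phi\end{bmatrix}\right).\tag{5}$$

We have corrected three misprints of [3] to agree with its matrix $\tilde A$: the order of the last two arguments in (3), the sign of $LC$ in $\hat A_{31}$, and the stacking of the gains in (5).

### C. Control Design

The SDP of [3] minimizes $\mu$ subject to (6)–(8) below. We prove the result for every feasible point and every $L$.

**Theorem 1.** *Suppose Assumption 1 holds, $\alpha>0$, and $\epsilon=\frac1{\alpha\gamma^2}-1$. Let $\mu>0$, $\Gamma\succ0$, $Q\succ0$ and $\Theta$ satisfy*
$$\begin{bmatrix}\Gamma-Q&Q&Q\hat A^\top+\Theta\hat B^\top&I\\ *&-\alpha I&0&0\\ *&*&-\frac12Q&Q\\ *&*&*&Q-2\epsilon\Gamma\end{bmatrix}\prec0,\tag{6}$$
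$$\begin{bmatrix}-\mu I&\Lambda^\top&\Lambda^\top\\ *&-\frac12Q&0\\ *&*&-\Gamma\end{bmatrix}\prec0,\tag{7}$$
$$\begin{bmatrix}I&Q\\Q&\Gamma\end{bmatrix}\succeq0.\tag{8}$$
*Then (4), with $\tilde K=(Q^{-1}\Theta)^\top$, is ISS and has squared $\ell_2$ gain at most $\mu$. More precisely, with $c=2\|Q^{-1}\|>2$, for every $z_0$, every input sequence and every $k\ge0$,*
$$\|z_k\|^2\le c\,(1-1/c)^k\|z_0\|^2+c\mu\sup\nolimits_j\|\eta_j\|^2,\tag{9}$$
$$\sum_{j=0}^k\|z_j\|^2\le c\|z_0\|^2+\mu\sum_{j=0}^{k-1}\|\eta_j\|^2.\tag{10}$$

*Proof.* **A scalar estimate.** By (8) and the first diagonal block of (6), $Q^2\preceq\Gamma\prec Q$. Hence $Q\prec I$ and $Q-\Gamma\preceq Q-Q^2\preceq\frac14I$. Evaluating (6) at $(4\zeta,0,0,\zeta)$, for a unit vector $\zeta$, gives
$$8<16\,\zeta^\top(Q-\Gamma)\zeta+\zeta^\top(2\epsilon\Gamma-Q)\zeta\le4+(2\epsilon-1)\,\zeta^\top\Gamma\zeta.$$
Since $0<\zeta^\top\Gamma\zeta<1$, we get $\epsilon>\frac52$. Thus $s:=\alpha\gamma^2=\frac1{1+\epsilon}<\frac27$, and so
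$$\epsilon s=1-s,\qquad12s(1-s)<\tfrac{120}{49}<\tfrac52.\tag{11}$$

**Three inequalities.** Put
$$S=9Q-8sI-(2+4s)\Gamma.$$
Let $\xi,p,\eta$ be arbitrary and let $z=Q\xi$. The $(1,3)$ block of (6) is $Q\tilde A^\top$. Evaluating (6) at $(3\xi,\,3z/\alpha,\,2p,\,2s\xi)$ therefore gives
$$\begin{aligned}12p^\top\tilde Az+\tfrac9\alpha\|z\|^2\le{}&\xi^\top\big[(9-4s^2)Q-12sI-(9-8s(1-s))\Gamma\big]\xi\\&+2p^\top Qp-8s\,\xi^\top Qp.\end{aligned}$$
By (8) at $(\xi,p)$, the last term is at most $4s\|\xi\|^2+4s\,p^\top\Gamma p$. After this substitution, the matrix of the form in $\xi$ is
$$S-4s^2(Q-\Gamma)-\big(7-12s(1-s)\big)\Gamma\ \preceq\ S-\tfrac92Q^2,$$
where we used (11) and $Q^2\preceq\Gamma\prec Q$. Consequently,
$$12p^\top\tilde Az\le\xi^\top S\xi-\big(\tfrac92+\tfrac9\alpha\big)\|z\|^2+p^\top(2Q+4s\Gamma)p.\tag{12}$$
Assumption 1 gives $\|\lambda(z)\|\le\sqrt2\,\gamma\|z\|$, so the arithmetic–geometric mean inequality yields
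$$12p^\top\lambda(z)\le\tfrac9\alpha\|z\|^2+8s\|p\|^2.\tag{13}$$
Evaluating (7) at $(3\eta,2p,2p)$ and dividing by two gives
$$12p^\top\Lambda\eta\le\tfrac92\mu\|\eta\|^2+p^\top(Q+2\Gamma)p.\tag{14}$$

**Their sum.** Define $U(z)=\frac29z^\top Q^{-1}SQ^{-1}z$. By (12) with $p=0$, and since $S\preceq9Q$,
$$\|z\|^2\le U(z)\le c\|z\|^2.\tag{15}$$
Add (12)–(14) with $z=z_k$, $\eta=\eta_k$ and $p=Q^{-1}z_{k+1}$. The left sides total $12p^\top Qp$, and the terms in $p$ on the right total $p^\top(12Q-S)p$. Hence
$$U(z_{k+1})\le U(z_k)-\|z_k\|^2+\mu\|\eta_k\|^2.\tag{16}$$
Summing (16) and using (15) gives (10). The same two inequalities give $U(z_{k+1})\le(1-1/c)U(z_k)+\mu\|\eta_k\|^2$, and iteration gives (9). ∎

The proof uses $\lambda$ only through its norm bound and works in any dimension. Under the same bound and conventions, it therefore also applies to the LMIs of [4, Theorem 1].

*Relation to the printed statement.* Theorem 1 makes the wording of [3, Theorem 1] precise in four places.

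1. **Dynamics.** In [3], (4) is written with "$\le$". That relation alone gives no lower bound on $z_{k+1}$, so it cannot imply ISS. The proof in [3] applies a lemma about the equality, which is the system treated here. Corollary 1 below covers the actual trajectories.

2. **Attenuation.** The printed bound is $\|z_k\|^2\le\mu\|\tilde w_k\|^2$ for all $k$, with the noise symbol $\tilde w_k$ undefined. It fails at $k=0$ if $z_0\ne0$ and the noise is zero. The underlying lemma concerns the $\ell_2$ gain, which (10) bounds with the same $\mu$. For $z_0=0$ and $\tilde w_k=(\eta_0,\dots,\eta_{k-1})$, (10) implies the printed inequality.

3. **Nonlinearity.** That lemma requires a nonlinearity that vanishes at zero and is Lipschitz in the Euclidean norm [6, (4)–(5)]. Applying it thus requires $\|\lambda(z)\|\le\gamma\|z\|$, which is stronger than Assumption 1. If $\phi(0)\ne0$, the origin is not an equilibrium of the unforced system, and ISS fails. Section V shows that the maximum norm does not suffice.

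4. **Gains.** Reading $\overline K,\underline K,K_\nu$ from $(Q^{-1}\Theta)^\top$ presupposes the form (5), as the gain formula of [3] does. The SDP does not enforce this form. Theorem 1 holds with or without it.

**Corollary 1** (Actual Closed Loop). *In the setting of Theorem 1, suppose that $(Q^{-1}\Theta)^\top$ has the form (5) and that (2) is an interval observer. Then the closed loop (1)–(3), with state $z_k$ and input $\eta_k$, is ISS.*

*Proof.* Put $T(x)=(A+B\overline K-B\underline K)x+\phi(x)$. By (1) and (3), $x_{k+1}=T(x_k)+d_k$, where
$$d_k=B\overline K\overline e_k+B\underline K\,\underline e_k+BK_\nu\big(\phi_d(\overline x_k,\underline x_k)-\phi_d(\underline x_k,\overline x_k)\big)+Ww_k.$$
Since $0\le\overline e_k,\underline e_k\le\varepsilon_k$ and $\phi_d$ is Lipschitz, $\|d_k\|\le c_1(\|\varepsilon_k\|+\|w_k\|)$ for some constant $c_1$.

Let $Ex=(0,0,x,x)$. Adding the last two block columns of $\tilde A$ shows that
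$$\tilde AEx+\lambda(Ex)=E\,T(x).\tag{17}$$
By (15) and (16) with zero input, the norm $\|x\|_*=\sqrt{U(Ex)}$ satisfies $\|T(x)\|_*\le\rho\|x\|_*$, where $\rho=\sqrt{1-1/c}$. Hence
$$\|x_k\|\le\sqrt c\,\Big(\rho^k\|x_0\|+\sum_{j<k}\rho^{k-1-j}\|d_j\|\Big).$$
Insert the observer estimate $\|\varepsilon_j\|\le\beta(\|\varepsilon_0\|,j)+\sigma(\|\delta\|)$. Its transient term contributes a $\mathcal{KL}$ bound, because
$$\sum_{j<k}\rho^{k-1-j}\beta(t,j)\le\frac{\rho^{\lfloor k/2\rfloor}\beta(t,0)+\beta(t,\lceil k/2\rceil)}{1-\rho}.$$
The ISS estimate for $z_k$ now follows from $\|z_k-Ex_k\|\le\sqrt2\|\varepsilon_k\|$, together with $\|x_0\|,\|\varepsilon_0\|\le\sqrt2\|z_0\|$ and $\|w_j\|,\|\delta\|\le\sqrt2\|\eta_j\|$. ∎

The level $\mu$ is asserted only for the comparison system (4).

## V. Illustrative Example

This example shows that $\gamma=\|F_\phi\|_\infty$ cannot be used without a condition such as Assumption 1. It is not needed for the proofs above.

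Let $n=r+1$, let $e_1$ be the first coordinate vector, and let $h=(0,1,\dots,1)/\sqrt r$. Take
$$A=L=e_1h^\top,\qquad\phi(x)=Fx,\qquad F=F_\phi=2he_1^\top,$$
with $C=W=I$ and with $B,D,V,\psi,F_\psi$ all zero. Then $A^2=F^2=0$ and $M=0$. The framers enclose the state because $F\ge0$, and $\varepsilon_{k+1}=F\varepsilon_k+\overline w-\underline w$. Thus (2) is an interval observer. On the other hand, $(A+F)^2e_1=2e_1$. By (17), both the plant and (4) have unbounded noise-free trajectories, whatever the control gains.

Nevertheless, the SDP with $\gamma=\|F\|_\infty=2/\sqrt r$ is feasible for large $r$. Indeed,
$$\tilde A=\begin{bmatrix}F&F&0&0\\F&F&0&0\\-A&0&A&0\\0&A&0&A\end{bmatrix},\qquad\tilde A^4=0,\qquad\|\tilde A\|\le5.$$
The matrix $P=3\sum_{j=0}^32^j(\tilde A^j)^\top\tilde A^j$ is therefore bounded independently of $r$, and $P=3I+2\tilde A^\top P\tilde A$.

Choose $\alpha=1$, $Q=P^{-1}$, $\Gamma=Q^2$ and $\Theta=0$, so that (8) holds. In the leading $3\times3$ block submatrix of (6), eliminating blocks 2 and 3 leaves
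$$Q\big(2I-P+2\tilde A^\top P\tilde A\big)Q=-Q^2.$$
That submatrix is thus negative definite, uniformly in $r$. Since $\epsilon=r/4-1\to\infty$, (6) holds for large $r$, and (7) holds for large $\mu$. Feasibility persists if a small multiple of $I$ is added to make $F_\phi$ invertible.

The same data show that the identity block in position $(1,4)$ of (6), which our proof uses, cannot be replaced by zero. Make that replacement and take $r=1$, so that $\gamma=2$ satisfies Assumption 1. For small $\alpha$, the submatrix on blocks 1, 3 and 4 is negative definite. Fix such an $\alpha$, and multiply $Q$ and $\Gamma$ by a small $t>0$. This submatrix scales by $t$, eliminating block 2 adds only $O(t^2)$, and (8) still holds. The modified SDP is then feasible for large $\mu$, although the system is unstable.

## VI. Conclusion and Future Work

Under a Euclidean growth bound on the nonlinearity, the constraints of [3] were shown to imply a single dissipation inequality. It gives ISS and the $\ell_2$ attenuation level of the comparison system. With an interval observer and gains of the form (5), it also gives ISS of the actual closed loop. Enforcing (5) within the program, and certifying an attenuation level for the actual loop, are left for future work.

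## References

[1] D. Efimov, T. Raïssi, and A. Zolghadri. Control of nonlinear and LPV systems: Interval observer-based framework. *IEEE Transactions on Automatic Control*, 58(3), 2013.

[2] M. Khajenejad and S. Z. Yong. $\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions. arXiv:2203.07430, 2022.

[3] M. Khajenejad. Optimal feedback stabilizing control of bounded Jacobian discrete-time systems via interval observers. arXiv:2410.09222, 2024.

[4] M. Khajenejad. Optimal dynamic control of bounded Jacobian discrete-time systems via interval observers. arXiv:2504.21832, 2025.

[5] M. Abbaszadeh and H. J. Marquez. LMI optimization approach to robust $H_\infty$ observer design and static output feedback stabilization for discrete-time nonlinear uncertain systems. *International Journal of Robust and Nonlinear Control*, 19(3), 2009.

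[6] M. Abbaszadeh and H. J. Marquez. Static output feedback control for nonlinear systems subject to parametric and nonlinear uncertainties. arXiv:1606.07858, 2016.

[7] J. C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45, 1972.

[8] Z.-P. Jiang and Y. Wang. Input-to-state stability for discrete-time nonlinear systems. *Automatica*, 37(6), 2001.

[9] M. C. de Oliveira and R. E. Skelton. Stability tests for constrained linear systems. In *Perspectives in Robust Control*. Springer, 2001.
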